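# Distributed Sparse PCA with Pure Differential Privacy and Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $N$ data providers hold $n$ i.i.d. records from the unit ball of $\mathbb R^d$. An untrusted server wants the $k$-dimensional principal subspace, which has $s$ nonzero rows and eigengap $g$. Ge, Wang, Wang and Liu estimated it from a warm start under $(\epsilon,\delta)$-differential privacy. We give an algorithm with $\delta=0$. It runs in expected polynomial time and needs no sub-Gaussian assumption. With public randomness, the length of a provider's message depends on $d$ only through $\log d$.

Given a warm start, bounds on the model parameters and a sample size condition, the algorithm converges geometrically to an error of order
$$\frac{\sqrt D}{g}\Big(\frac{\nu}{\sqrt{n\epsilon}}+\frac{R\sqrt{N\log n}}{n\epsilon}\Big),\qquad 0<\epsilon\le1 .$$
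Here $D$ is $s(k+\log(ed/s))$ plus a confidence term, and $\nu$ and $R$ bound the standard deviation and the size of one record's contribution. For constant $\epsilon$, equal local sample sizes and an explicit range of parameters, this is optimal up to a factor $\sqrt{\log n}$. For sub-Gaussian data, a second mechanism removes the factor $\epsilon^{-1/2}$ from the first term, at the price of logarithms and one more term of order $1/(n\epsilon)$. We do not claim that this second mechanism is efficient.

## 1 Introduction

Sparse principal component analysis (PCA) summarizes high-dimensional data by a subspace that involves few coordinates. When the records belong to several institutions, each of them needs everything it sends to be private.

Ge, Wang, Wang and Liu [1] treated this problem with a thresholded power method. In every iteration, each provider sends a $d\times k$ matrix with Gaussian noise. After $T_0$ iterations from a warm start, the error bound of their main theorem has order
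$$\rho^{T_0/4}+\frac{1}{1-\rho^{1/4}}\left(\frac{\sqrt{\lambda_1\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}\sqrt{\frac{ks(k+\log d)}{n}}+\frac{kNT_0\sqrt{s\log(T_0/\delta)}}{\lambda_k\,n\epsilon}\right),\tag{1.1}$$
where $1-\rho^{1/4}\le(\lambda_k-\lambda_{k+1})/\lambda_k$. Their analysis uses sub-Gaussian concentration, and their privacy guarantee has a slack $\delta>0$.

A change of noise distribution does not remove the slack cheaply. For worst-case sums, pure privacy multiplies the noise by the square root of the dimension [10]. Centralized estimators avoid this loss on well-behaved data. A distributed algorithm needs more, because the errors of different providers must cancel when they are averaged.

Our main tool is a subsampled Gaussian mechanism that may reject its own noise. It is purely private on every input. On data with bounded second moments it almost never rejects, so the server receives ordinary sums with Gaussian noise. This leads to three results.

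- **An efficient algorithm (Theorems 4.1 and 4.3).** It has $\delta=0$, needs no tail assumption beyond boundedness, and sends short sketches. In the privacy term of (1.1), it replaces $kNT_0\sqrt{s\log(T_0/\delta)}$ by at most $\sqrt{ND\log n}$. Its statistical term carries a factor $\epsilon^{-1/2}$.
- **A statistical term free of $\epsilon$ (Theorem 4.4).** This needs light tails and uses an inefficient mechanism.
- **Lower bounds (Theorem 4.5).** They hold for all interactive protocols with equal local sample sizes, in an explicit range of parameters. They also show that the factor $\epsilon^{-1/2}$ cannot be deleted in general.

Both upper bounds assume a warm start, known parameter bounds and a sample size condition.

**Related work.** Vu and Lei [2] determined the nonprivate minimax rate. Li, Cai, Xia and Zhang [3] obtained near-optimal rates for federated PCA in the dense Gaussian spiked model with $\delta>0$, and the dependence on $\sqrt N$ already appears there. Wang and Xu [4] studied non-interactive sparse PCA with one record per provider. Kumar, Pandey, Sarkar and Tian [5] gave a sparse PCA algorithm without a norm bound, for a trusted curator, a sparse covariance matrix and $\delta>0$.

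Under pure privacy with a trusted curator, Hopkins, Kamath and Majid [6] used semidefinite scores for efficient mean estimation. Chen, Sridharan and Steurer [7] combined such scores with linear sketches for sparse and low-rank problems. Lin et al. [9] gave a general conversion from approximate to pure privacy, with a cost that depends on the dimension. The paper [8] seeks the benefits of Gaussian noise from an exponential mechanism, for sub-Gaussian covariance estimation with vertically split data. Our second mechanism has the same aim, and we claim no priority for that idea. To our knowledge, the rejection rule of Algorithm 1 and the resulting guarantees for distributed sparse PCA are new.

Several ingredients are borrowed. Subsampling combined with one-sided stability and a failure symbol appears in the parity learner of [11], and random stopping appears in [12]. Our iteration solves the Riccati equation for invariant subspaces [14], with variance reduction in the spirit of [15]. The lower bounds follow the van Trees method of [3, 16] and the rare-atom method of [17].

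## 2 Background

**Sparse PCA.** The records $x_1,\dots,x_n$ are i.i.d. with $\|x_i\|\le1$, and $n\ge2$. They are divided among $N$ providers in any way that does not depend on their values. The matrix $\Sigma=\mathbb Exx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The orthonormal columns of $Q^*\in\mathbb R^{d\times k}$ span its leading eigenspace.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. As in [1], the loss is
$$\operatorname{dist}(Q,Q^*)=\|(I-QQ^\top)Q^*\|=\|QQ^\top-Q^*Q^{*\top}\|/\sqrt2 .$$
Throughout, $0<\epsilon\le1$, $L=\log n$ and $D_0=s(k+\log(ed/s))$. The letters $c,C$ denote positive absolute constants that may change between lines. The constants $C_0,C_1,C_2$ are fixed and sufficiently large.

**Differential privacy.** A protocol is $(\epsilon,\delta)$-private if its entire transcript $Y$ satisfies
$$\Pr(Y\in\mathcal A\mid X)\le e^\epsilon\Pr(Y\in\mathcal A\mid X')+\delta$$
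for all events $\mathcal A$ and all data sets $X,X'$ that differ in one record. Privacy is *pure* if $\delta=0$.

## 3 Algorithm

### 3.1 The private release

Given vectors $u_1,\dots,u_m$, an index set $\mathcal I$ and a vector $Z$, define the semidefinite program
$$\Phi_{\mathcal I}(Z)=\max\Big\{\sum_{i\in\mathcal I}y_i(\langle Z,u_i\rangle-1)+\frac12\sum_{i,l\in\mathcal I}B_{il}\langle u_i,u_l\rangle:\ B\succeq yy^\top,\ B_{ii}=y_i\Big\}.\tag{3.1}$$
The constraints force $0\le y_i\le1$. Zero is feasible, so $\Phi_{\mathcal I}\ge0$. Put $\alpha=\epsilon/8$ and $\gamma=n^{-4}$.

**Algorithm 1 (release of $u_1,\dots,u_m$).** Repeat the following trial until it returns.

1. With probability $\gamma$, return $\perp$.
2. Put each index in $\mathcal I$ independently with probability $\alpha$, and draw $Z\sim\mathcal N(0,I)$.
3. Compute $\widetilde\Phi_{\mathcal I}(Z)\in[\Phi_{\mathcal I}(Z),\Phi_{\mathcal I}(Z)+\gamma]$ with a deterministic solver that sees only $Z$ and $(u_i)_{i\in\mathcal I}$.
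4. With probability $e^{-\widetilde\Phi_{\mathcal I}(Z)}$, return $Z+\sum_{i\in\mathcal I}u_i$.

### 3.2 Estimating a query

A *query* is a map $z$ from records to $\mathbb R^{d\times k}$, which we identify with $\mathbb R^{dk}$. A *batch* is a set of $m$ records, of which provider $j$ holds $m_j$. Let $b$ be the message length.

**Algorithm 2 (estimate of $\mathbb Ez$ with parameters $v,r$).**

1. Draw a fresh public matrix $\Omega\in\mathbb R^{b\times dk}$ with i.i.d. $\mathcal N(0,1/b)$ entries.
2. Each provider with $m_j\ge1$ sets
$$\sigma_j^2=C_0\big(\alpha m_j(v^2+r^2/b)+r^2L\big).$$
It applies Algorithm 1 to its vectors $\Omega z(x_i)/\sigma_j$ and sends the result $w_j$.
3. The server reads $\perp$ as $0$ and returns $(\alpha m)^{-1}\Omega^\top\sum_j\sigma_jw_j$.

We also allow $b=\infty$. This means $\Omega=I$ and messages of length $dk$.

### 3.3 The iteration

The iteration uses the quantities $g,\lambda,\kappa,\nu,\omega,R,\Delta_0,Q^{(0)}$ of Assumption 4.2 below. The operator $\operatorname{Soft}_\theta$ replaces each row $y$ of a matrix by $(1-\theta/\|y\|)_+y$.

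There are $T$ epochs. Let $J=\lceil6\kappa\rceil$. Epoch $t$ receives one large batch of size $n_t=\lfloor\frac n4(2^{t-T-1}+T^{-1})\rfloor$ and $J$ small batches of size $\lfloor n/(2TJ)\rfloor$. These sizes sum to at most $n$. The batches are disjoint and fixed in advance.

**Algorithm 3.** For $t=1,\dots,T$, put $Q=Q^{(t-1)}$, $P=I-QQ^\top$ and $\Delta=2^{1-t}\Delta_0$.

1. On the large batch, compute the estimate $\widehat G$ of the query $Pxx^\top Q$, with $(v,r)=(\nu+2\omega\Delta,\ R+2\Delta)$.
2. Set $E_0=0$. For $i=0,\dots,J-1$, use a new small batch to compute the estimate $\widehat H_i$ of the query
$$E_iQ^\top xx^\top Q-Pxx^\top PE_i,$$
with $(v,r)=(10\omega\Delta,\ 10\Delta)$. Then set
$$E_{i+1}=\operatorname{Soft}_\theta\big(E_i+(\widehat G-\widehat H_i)/\lambda\big),\qquad\theta=\Delta/(48\kappa\sqrt s).$$
3. Keep the $s$ rows of $Q+E_J$ with largest norm, and orthonormalize to obtain $Q^{(t)}$. If the rank is below $k$, set $Q^{(t)}=Q$.

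## 4 Main Results

**Theorem 4.1 (Privacy).** Algorithm 3 is $(\epsilon,0)$-private for all data sets and all choices of its parameters. On every input, each release makes at most $n^4$ trials in expectation.

A trial solves one semidefinite program to accuracy $n^{-4}$. The expected running time is therefore polynomial, in the real-number model with exact Gaussian samples.

Accuracy is governed by the part of $xx^\top$ that rotates the principal subspace,
$$\xi=(I-Q^*Q^{*\top})xx^\top Q^*.$$

**Assumption 4.2.** The algorithm knows $s$, $k$ and positive numbers $g,\lambda,\nu,\omega,R$ with the following properties. Put $\kappa=\lambda/g$.

(a) $Q^*$ has at most $s$ nonzero rows, $\lambda_k-\lambda_{k+1}\ge g$, and $\lambda_1\le\lambda$.

(b) For all matrices $A$ and vectors $a$ of norm one,
$$\|\langle A,\xi\rangle\|_{L^2}\le\nu,\qquad\|\langle a,x\rangle^2\|_{L^2}\le\omega,\qquad\Pr(\|\xi\|>R)\le n^{-3}.$$

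(c) The initial matrix $Q^{(0)}$ is orthonormal, is independent of the records, and has at most $s$ nonzero rows. It satisfies $\operatorname{dist}(Q^{(0)},Q^*)\le\Delta_0:=1/(40\sqrt\kappa)$.

**Justification of the assumptions.**

- Part (b) excludes no distribution. It always holds with $R=1/2$ and $\nu^2=\omega^2=\lambda_1$, because $(x^\top Mx)^2\le\|Mx\|^2$.
- Suppose the data are sub-Gaussian, meaning $\|\langle a,x\rangle\|_{\psi_2}^2\le Ca^\top\Sigma a$. Then one may take $\omega=C\lambda_1$ and, by a singular value decomposition, $\nu=C\sqrt{k\lambda_1\lambda_{k+1}}$. If $x=\Sigma^{1/2}y$ with independent, standardized sub-Gaussian coordinates $y_i$, the Hanson–Wright inequality gives $\nu=C\sqrt{\lambda_1\lambda_{k+1}}$. These bounds also hold in the $\psi_1$ norm.
- A warm start is also assumed in [1], with a radius of order $\sqrt{1-\rho}$. Remark B.4 computes one privately.

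**Theorem 4.3 (Main theorem).** Let Assumption 4.2 hold, let $D\ge D_0$, and define
$$\mathcal E=\frac{\sqrt D}{g}\left(\sqrt{\frac{\nu^2+R^2/b}{n\epsilon}}+\frac{R\sqrt{NL}}{n\epsilon}\right).$$
Suppose that $T\ge1$ satisfies $2^{-T}\Delta_0\ge C_1\mathcal E$, and that
$$b\ge C_1\kappa^2D+L,\qquad n\epsilon\ge C_1T\kappa\left(\frac{(\omega^2+1/b)D}{g^2}+\frac{\sqrt{NDL}}{g}\right).\tag{4.1}$$
Then, with probability at least $1-1/n-T\kappa e^{-D}$,
$$\operatorname{dist}(Q^{(t)},Q^*)\le2^{-t}\Delta_0\qquad\text{for all }t\le T.\tag{4.2}$$
In particular, if (4.1) holds for $T=\lfloor\log_2(\Delta_0/(C_1\mathcal E))\rfloor\ge1$, the final error is at most $2C_1\mathcal E$.

For the choice $b=\lceil C_1\kappa^2D+L+n\epsilon/N\rceil$, the terms in $1/b$ are absorbed by the others, and
$$\mathcal E\asymp\frac{\sqrt D}{g}\left(\frac{\nu}{\sqrt{n\epsilon}}+\frac{R\sqrt{NL}}{n\epsilon}\right).\tag{4.3}$$
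The same holds if $n\epsilon/N$ is replaced by $R^2/\nu^2+1/\omega^2$ in the choice of $b$. Neither $\kappa$ nor the number of rounds multiplies (4.3).

For light tails we replace Algorithm 2 by an exponential mechanism [13]. Let $h=5\lambda\Delta$ and
$$\sigma_j^2=C_0\Big(m_jv^2+\frac{r^2L^3}{\epsilon^2}+\frac{m_jhvL}{\epsilon}\Big),\qquad \ell_j=C_2\Big(\frac{m_jh+r\sqrt{m_jL}}{\sigma_j}+\sqrt L\Big).$$
Each provider with $m_j\ge1$ sends $w_j\in\mathbb R^{dk}$, drawn from the density proportional to
$$\phi(w)\exp\Big(\min\Big\{\sum_i\operatorname{clip}\langle w,z(x_i)/\sigma_j\rangle,\ \ell_j^2/8\Big\}\Big).\tag{4.4}$$
Here $\phi$ is the standard Gaussian density, and clip is the projection onto $[-\epsilon/4,\epsilon/4]$. The server returns $m^{-1}\sum_j\sigma_jw_j$.

**Theorem 4.4 (Light tails).** The modified algorithm is $(\epsilon,0)$-private on all data sets. Suppose that Assumption 4.2 holds with $\psi_1$ in place of $L^2$, and that $\nu\le2R$ and $\omega\le2$. Let $D\ge D_0$ and
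$$\mathcal E'=\frac1g\left(\nu\sqrt{\frac Dn}+\frac{R\sqrt{NDL^3}+\kappa\nu DL}{n\epsilon}\right).$$
Suppose that $T\ge1$ satisfies $2^{-T}\Delta_0\ge C_1\mathcal E'$ and
$$n\ge C_1T\kappa\left(\frac{\omega^2D}{g^2}+\frac{\sqrt{NDL^3}+\kappa\omega DL}{g\epsilon}\right).\tag{4.5}$$
Then (4.2) holds with probability at least $1-1/n-T\kappa e^{-D}$.

For sub-Gaussian data and $D\asymp D_0$, the first term of $\mathcal E'$ is at most of the order of the statistical term of (1.1), without the factor $(1-\rho^{1/4})^{-1}$. With independent coordinates it is the nonprivate rate of [2].

**Theorem 4.5 (Lower bounds).** Let every provider hold $m=n/N$ records. Suppose that
$$2k\le s\le d/8,\qquad kg\le1/8,\qquad R\le1/2,\qquad d\nu^2\le\min\{g,R^2/k\}.$$
Let $\mathcal P$ be the class of distributions that satisfy Assumption 4.2 with $\lambda=\omega^2=3g+1/d$ and $Q^{(0)}=(e_1,\dots,e_k)$. In each case below, every interactive protocol has at least the stated error, with probability at least $c$, on some member of $\mathcal P$.

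(i) For $(\epsilon,\delta)$-privacy with $\delta\le\epsilon^2\nu^2/R^2$, the error is
$$c\min\Big\{\Delta_*,\ \frac\nu g\sqrt{\frac{D_0}n}+\frac{R\sqrt{Nsk}}{gn\epsilon}\Big\},\qquad\Delta_*=\min\Big\{\Delta_0,\ \nu,\ \frac{\nu^2}{gR}\Big\}.$$

(ii) Let $D_1=s\log(ed/s)$ and $\eta=(\sqrt{ND_1}+D_1)/(n\epsilon)$, and suppose $\eta\le g$. For $(\epsilon,0)$-privacy, the error is
$$c\min\{\Delta_0,\ R\eta/g,\ \nu\sqrt\eta/g\}.$$

Suppose $\eta\le\min\{g,\nu^2/R^2\}$ and neither bound is truncated at $\Delta_*$ or $\Delta_0$. The two parts then give a lower bound of order
$$\frac{\sqrt{D_0}}g\Big(\frac\nu{\sqrt n}+\frac{R\sqrt N}{n\epsilon}\Big).$$
So for $D\asymp D_0$, the rate (4.3) is optimal up to $\sqrt{\log n}$ when $\epsilon$ is constant. The same holds for every $\epsilon$ when $n\epsilon\nu^2\le NR^2$.

If instead $\nu^2/R^2\le\eta\le g$, part (ii) is at least $c\min\{\Delta_0,(\nu/g)\sqrt{D_1/(n\epsilon)}\}$. Thus the factor $\epsilon^{-1/2}$ in (4.3) cannot be deleted in general.

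## 5 Conclusion

For bounded i.i.d. data and a warm start, distributed sparse PCA can be solved under pure privacy, in expected polynomial time and with short messages. We have not shown that the factor $\sqrt{\log n}$, the message length or the conditions (4.1) are necessary. We also do not know whether the rate of Theorem 4.4 can be reached in polynomial time when $\epsilon\to0$.

## A Appendix: Proof of Differential Privacy

The proof has two parts. Lemma A.1 shows that adding a record raises the density of an accepted trial by at most a constant factor. Lemma A.2 uses subsampling to turn this one-sided bound into privacy.

Write $u_{\mathcal I}=\sum_{i\in\mathcal I}u_i$ and
$$f_{\mathcal I}(w)=\phi(w-u_{\mathcal I})\exp\big(-\widetilde\Phi_{\mathcal I}(w-u_{\mathcal I})\big).$$

**Lemma A.1 (One-sided stability).** For arbitrary vectors $u_i$, every $a\notin\mathcal I$ and every $w$, we have $f_{\mathcal I\cup\{a\}}(w)\le3f_{\mathcal I}(w)$.

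*Proof.* Put $Z=w-u_{\mathcal I}$ and $Z'=Z-u_a$. Let $(y,B)$ be optimal for $\Phi_{\mathcal I}(Z)$. Extend it by $y_a=B_{aa}=1$ and $B_{ai}=B_{ia}=y_i$. This adds a zero row and column to $B-yy^\top$, so the extension is feasible.

Evaluate the extension at $Z'$. Replacing $Z$ by $Z'$ subtracts $\sum_{i\in\mathcal I}y_i\langle u_a,u_i\rangle$ from the objective. The new off-diagonal entries add the same amount. Hence
$$\Phi_{\mathcal I\cup\{a\}}(Z')\ge\Phi_{\mathcal I}(Z)+\langle Z',u_a\rangle+\tfrac12\|u_a\|^2-1=\Phi_{\mathcal I}(Z)+\tfrac12\|Z\|^2-\tfrac12\|Z'\|^2-1.$$
It follows that $f_{\mathcal I\cup\{a\}}(w)\le e^{1+\gamma}f_{\mathcal I}(w)$. Finally, $e^{1+\gamma}\le3$ because $\gamma\le1/16$. □

**Lemma A.2 (Privacy of a release).** Algorithm 1 is $(\epsilon,0)$-private.

*Proof.* Let $F=\mathbb E_{\mathcal I}f_{\mathcal I}$ and $F_{-a}=\mathbb E[f_{\mathcal I}\mid a\notin\mathcal I]$. The function $F_{-a}$ does not depend on $u_a$. Nonnegativity and Lemma A.1 give
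$$(1-\alpha)F_{-a}\le F\le(1+2\alpha)F_{-a}.$$
So replacing $u_a$ changes $F$ pointwise by a factor of at most $(1+2\alpha)/(1-\alpha)\le e^{4\alpha}$.

The output law is the normalization of the measure with mass $\gamma$ at $\perp$ and density $(1-\gamma)F$ elsewhere. The normalizing constant also changes by a factor of at most $e^{4\alpha}$. The total factor is $e^{8\alpha}=e^\epsilon$. □

**Proof of Theorem 4.1.** Each record enters at most one release. Given the preceding transcript, that release is $(\epsilon,0)$-private by Lemma A.2. The conditional law of every other message does not depend on the record. Hence the transcript is $(\epsilon,0)$-private. Each trial returns with probability at least $\gamma$, so the expected number of trials is at most $n^4$. □

## B Appendix: Proof for the Main Theorem

### B.1 Notation

For a query $z$, let $[z]=\sup_{\|A\|\le1}\|\langle A,z(x)\rangle\|_{L^2}$. The query has *type* $(v,r)$ if $[z]\le v$ and $\Pr(\|z(x)\|>r)\le n^{-3}$. For orthonormal $Q$, write $z_Q(x)=(I-QQ^\top)xx^\top Q$, so that $\xi=z_{Q^*}(x)$.

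Let $\|W\|_{(s)}$ be the largest Frobenius norm of a submatrix formed by $s$ rows of $W$. Within an epoch, an estimate $\widehat\mu$ of a mean $\mu$ is *accurate* if $\|\widehat\mu-\mu\|_{(s)}\le g\Delta/200$.

### B.2 Sketch of Proof

Three lemmas support the proof. The first shows that the queries have the types that Algorithm 3 assigns to them.

**Lemma B.1.** Let $Q,Q'$ be orthonormal with $\operatorname{dist}(Q,Q')\le\Delta$. Then
$$\|z_Q(x)\|\le\|z_{Q'}(x)\|+2\Delta,\qquad[z_Q]\le[z_{Q'}]+2\omega\Delta.$$
If $\|E_i\|\le5\Delta$, the query in step 2 of Algorithm 3 has type $(10\omega\Delta,10\Delta)$. The same statements hold with $\psi_1$ in place of $L^2$ throughout.

The second lemma bounds the error of one distributed estimate.

**Lemma B.2.** Let a fixed query have type $(v,r)$ and mean $\mu$, and let $b\ge\max\{D,L\}$. With probability at least $1-e^{-4D}-Cmn^{-3}$, Algorithm 2 on a batch of size $m$ returns $\widehat\mu$ with
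$$\|\widehat\mu-\mu\|_{(s)}\le C\sqrt D\left(\sqrt{\frac{v^2+r^2/b}{m\epsilon}}+\frac{r\sqrt{NL}}{m\epsilon}+\frac{\|\mu\|}{\sqrt b}\right).\tag{B.1}$$

The third lemma is deterministic. It shows that an epoch with accurate estimates halves the error.

**Lemma B.3.** Let $Q$ have at most $s$ nonzero rows, with $\operatorname{dist}(Q,Q^*)\le\Delta\le\Delta_0$. The means of the two queries,
$$G=P\Sigma Q,\qquad\mathcal H(E)=EQ^\top\Sigma Q-P\Sigma PE,$$
satisfy $\|G\|\le2\lambda\Delta$ and $\|\mathcal H(E)\|\le\lambda\|E\|$. If $\widehat G,\widehat H_0,\dots,\widehat H_{i-1}$ are accurate, then $\|E_i\|\le5\Delta$. If all estimates of the epoch are accurate, then $\operatorname{dist}(Q^{(t)},Q^*)\le\Delta/2$.

### B.3 Technical Preliminaries

Each of (P1)–(P3) holds with probability at least $1-n^{-3}$.

**(P1)** Let $M$ be a sum of at most $n$ independent positive semidefinite matrices, each of trace at most one. Then $\|M\|_{\rm op}\le2\|\mathbb EM\|_{\rm op}+CL$.

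Indeed, the matrix Chernoff bound $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}e^{(e-1)\mathbb EM}$ of [18] gives $\mathbb E\operatorname{tr}(e^M-I)\le2ne^{2\|\mathbb EM\|_{\rm op}}$. Markov's inequality finishes the proof.

**(P2)** For fixed $M\succeq0$ and $b\ge L$, we have $\|\Omega M\Omega^\top\|_{\rm op}\le C(\|M\|_{\rm op}+\operatorname{tr}M/b)$.

This follows from Gaussian concentration and the Gaussian Chevet inequality $\mathbb E\|\Omega M^{1/2}\|_{\rm op}\le\|M\|_{\rm op}^{1/2}+(\operatorname{tr}M/b)^{1/2}$ [19].

**(P3)** Let $y_i$ be independent vectors with $\|y_i\|\le r$, and suppose $\sum_i\mathbb E\langle A,y_i\rangle^2\le V_0$ for every unit $A$. Talagrand's inequality for empirical processes [20] gives
$$\Big\|\sum_i(y_i-\mathbb Ey_i)\Big\|\le C\Big(\big(\textstyle\sum_i\mathbb E\|y_i\|^2\big)^{1/2}+\sqrt{V_0L}+rL\Big).$$

We also use the following two facts.

**(P4)** Let $X_i$ be independent real variables with $\sum_i\mathbb EX_i^2\le V$. For every $y>0$,
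$$\Pr\Big(\sum_i(X_i-\mathbb EX_i)>2\sqrt{Vy},\ \ \sum_iX_i^2\le V\Big)\le e^{-y}.$$

To see this, note that $e^{t-t^2/2}\le1+t+t^2/2$ for all real $t$. Hence
$$\mathbb E\exp\Big(\beta\sum_i(X_i-\mathbb EX_i)-\frac{\beta^2}2\sum_i(X_i^2+\mathbb EX_i^2)\Big)\le1.$$
Apply Markov's inequality with $\beta=\sqrt{y/V}$.

**(P5)** There is a set $\mathcal A$ of at most $\binom ds5^{sk}\le e^{2D}$ unit matrices such that $\|W\|_{(s)}\le2\max_{A\in\mathcal A}\langle A,W\rangle$ for all $W$. It consists of a $1/2$-net for each row support.

### B.4 Proof of Lemma B.1

Consider a query $Mxx^\top M'$. Suppose one of $M,M'$ has operator norm at most $1$ and the other has Frobenius norm at most $\Delta$. The query then has norm at most $\Delta$.

Its inner product with a unit matrix $A$ is $x^\top M^\top AM'^\top x$, and the matrix of this quadratic form has nuclear norm at most $\Delta$. Diagonalizing its symmetric part and using the triangle inequality gives $[Mxx^\top M']\le\omega\Delta$.

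With $\Pi'=Q'Q'^\top$ and $P=I-QQ^\top$, we have
$$z_Q=Pz_{Q'}Q'^\top Q+(P\Pi')xx^\top Q+P(I-\Pi')xx^\top\big((I-\Pi')Q\big).$$
The first term is a linear contraction of $z_{Q'}$. The other two have the form above, because $\|P\Pi'\|=\|(I-\Pi')Q\|\le\Delta$. This proves the first claim.

The query in step 2 is a difference of two such terms, with $5\Delta$ in place of $\Delta$. The argument applies unchanged to the $\psi_1$ norm. □

### B.5 Proof of Lemma B.2

Let $\mathcal I_j$ and $Z_j$ be the subset and the noise for the first trial of provider $j$, drawn in advance. Write $z_i=z(x_i)$, viewed as a vector, and $\bar z_i=z_i1\{\|z_i\|\le r\}$. Steps 1 and 2 discard at most $Cm$ events, each of probability at most $n^{-3}$. In particular, we may assume that $z_i=\bar z_i$ for all $i$.

*Step 1: the first trials are accepted.* Let $M_j=\sum_{i\in\mathcal I_j}\bar z_i\bar z_i^\top$. Apply (P1) to $M_j/r^2$ and to the scalar $|\mathcal I_j|$. This gives
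$$\|M_j\|_{\rm op}\le2\alpha m_jv^2+Cr^2L,\qquad\operatorname{tr}M_j\le r^2(2\alpha m_j+CL).$$
Next apply (P2) to $M_j$ and to each $\bar z_i\bar z_i^\top$. For large $C_0$, the vectors $u_i=\Omega z_i/\sigma_j$ satisfy
$$\|M_j\|_{\rm op}\le\sigma_j^2,\qquad\Big\|\sum_{i\in\mathcal I_j}u_iu_i^\top\Big\|_{\rm op}\le1,\qquad\|u_i\|^2\le\frac1{32L}.\tag{B.2}$$
By the Gaussian tail bound, we may also assume $\langle Z_j,u_i\rangle\le1/2$ for all $i\in\mathcal I_j$.

The Gram matrix of $(u_i)_{i\in\mathcal I_j}$ has operator norm at most one. So every feasible point of (3.1) has objective value at most
$$-\tfrac12\sum_iy_i+\tfrac12\operatorname{tr}B=0.$$
Thus $\Phi_{\mathcal I_j}(Z_j)=0$, and the first trial returns its sum except with probability $2\gamma$. We obtain
$$\alpha m\widehat\mu=\Omega^\top\Omega S+\sqrt V\,\Omega^\top Z,\tag{B.3}$$
where
$$S=\sum_j\sum_{i\in\mathcal I_j}z_i,\qquad V=\sum_j\sigma_j^2,\qquad Z=V^{-1/2}\sum_j\sigma_jZ_j.$$
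We bound the right side of (B.3) under its unconditional law. Under this law $S,\Omega,Z$ are independent and $Z$ is standard Gaussian.

*Step 2: the size of $S$.* By Cauchy–Schwarz, $\|\mathbb E\bar z_i-\mu\|\le vn^{-3/2}$. Apply (P3) to the vectors $1\{i\text{ is sampled}\}\bar z_i$. Since $b\ge L$,
$$\|S\|\le\alpha m\|\mu\|+C\big(r\sqrt{\alpha m}+v\sqrt{\alpha mL}+rL\big)\le\alpha m\|\mu\|+C\sqrt{bV}.$$

*Step 3: a fixed direction.* Fix $A\in\mathcal A$. Apply (P4) to $X_i=1\{i\text{ is sampled}\}\langle A,z_i\rangle$. We have $\sum_i\mathbb EX_i^2\le V$, and (B.2) gives $\sum_iX_i^2\le V$. So, outside a further event of probability $e^{-7D}$,
$$\langle A,S-\alpha m\mu\rangle\le C\sqrt{VD}.$$
The other two parts of (B.3) are sums of $b$ independent centered products of Gaussians. Since $b\ge D$, Bernstein's inequality gives
$$\langle A,(\Omega^\top\Omega-I)S\rangle\le C\|S\|\sqrt{D/b},\qquad\langle\Omega A,Z\rangle\le C\sqrt D,$$
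each outside an event of probability $e^{-7D}$. When $\Omega=I$, the first quantity is zero and the second is standard Gaussian, so (P2) and Step 2 are not needed.

A union bound over $\mathcal A$ costs $3e^{-5D}\le e^{-4D}$. Together with Step 2, it gives
$$\|\widehat\mu-\mu\|_{(s)}\le C\frac{\sqrt{VD}}{\alpha m}+C\|\mu\|\sqrt{D/b}.$$
Finally, $V\le C_0(\alpha m(v^2+r^2/b)+Nr^2L)$, which yields (B.1). □

### B.6 Proof of Lemma B.3

*The linear system.* Let $\Pi=Q^*Q^{*\top}$. Since $\Sigma=\Pi\Sigma+\Sigma(I-\Pi)$, we have $\|G\|\le2\lambda\Delta$.

The eigenvalues of $Q^\top\Sigma Q$ lie in $[\lambda_k(1-\Delta^2),\lambda]$. Those of $P\Sigma P$ lie in $[0,\lambda_{k+1}+\lambda\Delta^2]$. The operator $\mathcal H$ is self-adjoint on $\mathbb R^{d\times k}$, and its eigenvalues are the differences of these. They therefore lie in $[g/2,\lambda]$.

Define $U^*=Q^*(Q^\top Q^*)^{-1}$ and $E^*=U^*-Q$. Then $Q^\top E^*=0$, and $E^*$ has at most $2s$ nonzero rows. Its singular values are the tangents of the principal angles, so $\|E^*\|\le2\Delta$.

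The range of $U^*$ is invariant under $\Sigma$, and $Q^\top U^*=I$. Hence $\Sigma U^*=U^*Q^\top\Sigma U^*$. Multiplying by $P$ gives
$$G=\mathcal H(E^*)+E^*G^\top E^*,\qquad\|E^*G^\top E^*\|\le8\lambda\Delta^3\le g\Delta/200.$$
If $\widehat G$ and $\widehat H_i$ are accurate, we can therefore write
$$E_i+\frac{\widehat G-\widehat H_i}\lambda=E^*+\Big(\mathrm{Id}-\frac{\mathcal H}\lambda\Big)(E_i-E^*)+W_i,\qquad\|W_i\|_{(s)}\le\frac{3\Delta}{200\kappa}\le\theta\sqrt s.$$

*Soft thresholding.* Compare $\operatorname{Soft}_\theta(E^*+W_i)$ with $E^*$. On the support of $E^*$, the difference has norm at most
$$\sqrt2\|W_i\|_{(s)}+\theta\sqrt{2s}\le2\sqrt2\,\theta\sqrt s.$$
Fewer than $s$ rows of $W_i$ have norm above $\theta$, so the rows off the support contribute at most $\theta\sqrt s$. The whole difference has norm at most $3\theta\sqrt s$.

The map $\operatorname{Soft}_\theta$ is a proximal map and hence nonexpansive. Thus
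$$\|E_{i+1}-E^*\|\le\Big(1-\frac1{2\kappa}\Big)\|E_i-E^*\|+\frac\Delta{16\kappa}.$$
It follows that $\|E_i-E^*\|\le2\Delta e^{-i/(2\kappa)}+\Delta/8$. This gives $\|E_i\|\le5\Delta$ and $\|E_J-E^*\|\le\Delta/4$.

*Truncation.* Let $U$ be the truncation of $Q+E_J$. It is a nearest matrix with at most $s$ nonzero rows, and $U^*$ has at most $s$ nonzero rows. So
$$\|U-U^*\|\le2\|E_J-E^*\|\le\Delta/2.$$
All singular values of $U^*$ are at least one, so $U$ has rank $k$. Let $P'$ project onto the orthogonal complement of the range of $U$. Since $Q^*=U^*Q^\top Q^*$,
$$\operatorname{dist}(Q^{(t)},Q^*)=\|P'Q^*\|\le\|P'U^*\|=\|P'(U^*-U)\|\le\Delta/2.\qquad\square$$

### B.7 Proof of Main Theorem

Since $\omega\ge\lambda_1\ge g$, condition (4.1) implies $n\ge C_1T\kappa D$. Every batch therefore has size at least $cn/(T\kappa)$, and $n/n_t\le16\cdot2^{T-t}$.

We use induction over the calls of Algorithm 2. Suppose all earlier estimates were accurate, and condition on the past. By Lemmas B.1 and B.3, the current query has its assigned type, and its mean has norm at most $5\lambda\Delta$. Its batch is fresh, so Lemma B.2 applies.

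We split the bound (B.1) into two parts. The terms containing $\nu$ or $R$ occur only for the large batch. They sum to at most
$$C\frac n{n_t}g\mathcal E\le C2^{T-t}g\mathcal E\le\frac{C}{C_1}g\Delta.$$
By (4.1), the remaining terms sum to at most
$$C\Delta\left(\sqrt{\frac{T\kappa(\omega^2+1/b)D}{n\epsilon}}+\frac{T\kappa\sqrt{NDL}}{n\epsilon}+\lambda\sqrt{\frac Db}\right)\le\frac{C}{\sqrt{C_1}}g\Delta.$$
For large $C_1$ the estimate is accurate. Lemma B.3 then gives (4.2).

There are at most $8T\kappa$ calls, and their batch sizes sum to at most $n$. The total failure probability is at most
$$8T\kappa e^{-4D}+Cn^{-2}\le T\kappa e^{-D}+1/n.\qquad\square$$

**Remark B.4 (A private warm start).** Reserve half of the records. On them, run Algorithm 2 with $\Omega=I$ for the $d\times d$ query $xx^\top$, which has type $(\sqrt\lambda,1)$. In §B.5, use the test matrices $\pm e_ie_l^\top$ and replace $D$ by $\log(dn)$. With probability at least $1-C/n^2$, the symmetrized estimate has entrywise error at most
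$$\zeta=C\sqrt{\log(dn)}\Big(\sqrt{\frac\lambda{n\epsilon}}+\frac{\sqrt{NL}}{n\epsilon}\Big).$$
By [23, Theorem 3.1], the Fantope program with penalty $\zeta$ then returns a matrix within Frobenius distance $4s\zeta/g$ of $\Pi$. Take its leading eigenspace and truncate as in §B.6. This gives a valid $Q^{(0)}$ in expected polynomial time whenever $Cs\zeta/g\le\Delta_0$. The messages in this step have $d^2$ entries.

## C Appendix: Proof of Theorem 4.4

Replacing a record changes the exponent in (4.4) by at most $\epsilon/2$. Each release is therefore $(\epsilon,0)$-private. Privacy of the transcript follows as in Appendix A.

For accuracy, we first give conditions under which (4.4) is close to a Gaussian law.

**Lemma C.1.** Let $u_1,\dots,u_m$ have sum $U$, with $m\le n$. Suppose that

1. $|\langle U,u_i\rangle|\le\epsilon/16$ and $\|u_i\|\le\epsilon/(64\sqrt L)$ for all $i$;
2. $\ell\ge8(\|U\|+\sqrt L)$;
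3. $\sum_i(|\langle y,u_i\rangle|-\epsilon/8)_+\le\|y\|^2/8$ whenever $\|y\|\le\ell$.

Then the law (4.4), formed from these $u_i$ and $\ell$, is within total variation distance $Cn^{-3}$ of $\mathcal N(U,I)$.

*Proof.* Let $f$ be the function in (4.4) multiplied by $e^{-\|U\|^2/2}$. Let
$$K=\{w:\max_i|\langle w,u_i\rangle|\le\epsilon/8\},$$
and let $t(w)$ be the distance from $w$ to $K$. By condition 1, $K^c$ has probability at most $n^{-6}$ under both $\mathcal N(0,I)$ and $\mathcal N(U,I)$. Under either law, Gaussian concentration gives $\Pr(t>y)\le e^{-y^2/2}$, and hence $\mathbb Ee^{t^2/4}\le2$. We consider three regions.

On $K$ we have $f(w)\le\phi(w-U)$, with equality unless $\langle w,U\rangle>\ell^2/8$. By condition 2, that event has probability at most $n^{-6}$ under $\mathcal N(U,I)$.

If $0<t(w)\le\ell$, write $w=w_0+y$ with $w_0\in K$ and $\|y\|=t(w)$. By condition 3, clipping changes the sum in (4.4) by at most $t(w)^2/8$. Thus $f(w)\le\phi(w-U)e^{t(w)^2/8}$. By Cauchy–Schwarz, this region has $f$-mass at most $\sqrt2n^{-3}$.

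The region $t(w)>\ell$ has $f$-mass at most $e^{\ell^2/8}e^{-\ell^2/2}\le n^{-3}$.

Hence $\int|f(w)-\phi(w-U)|\,dw\le Cn^{-3}$. Normalizing $f$ at most doubles this distance. □

**Lemma C.2.** Let a query have type $(v,r)$ in the $\psi_1$ norm, with $v\le2r$ and $\|\mu\|\le h$. With probability at least $1-Cm_jn^{-3}$, the vectors $u_i=z(x_i)/\sigma_j$ of provider $j$ satisfy the hypotheses of Lemma C.1 with $\ell=\ell_j$.

*Proof.* Drop the index $j$, and put $\Lambda=mh+r\sqrt{mL}$. The definition of $\sigma$ and the AM–GM inequality give
$$\sigma^2\ge C_0vL\Lambda/\epsilon,\qquad\sigma^2\ge C_0r^2L^3/\epsilon^2.\tag{C.1}$$

With the stated probability, all $\|z_i\|\le r$ and $\|\sum_iz_i\|\le C\Lambda$. The second bound follows from the bounded differences inequality applied to the truncated vectors, whose mean differs from $\mu$ by at most $Cvn^{-3/2}$. Conditioning on all records except the $i$th also gives
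$$\Big|\Big\langle\sum_lz_l,z_i\Big\rangle\Big|\le r^2+CvL\Lambda.$$
Conditions 1 and 2 follow when $C_2$ and $C_0$ are large.

For condition 3 we use a decoupling argument as in [21]. Take disjoint index sets of total size $q$ and a choice of signs. Let $S_1,S_2$ be the two signed sums of the $z_i$. Conditioning on $S_1$ and using the $\psi_1$ bound gives
$$\Pr\big(\langle S_1,S_2\rangle>CvLq\|S_1\|\big)\le2^qn^{-Cq}.$$
There are at most $(4n)^q$ choices. So with probability at least $1-n^{-3}$, none of these events occurs for any $q$.

Let $A_q$ be the largest norm of a signed sum of at most $q$ of the $z_i$. The off-diagonal part of the squared norm of such a sum is four times the average of $\langle S_1,S_2\rangle$ over all bipartitions. Hence $A_q^2\le qr^2+CvLqA_q$, and
$$A_q\le r\sqrt q+CvLq.$$

Now let $\|y\|\le\ell$, and let $q$ be the number of indices with $|\langle y,u_i\rangle|>\epsilon/8$. Choose $C_0$ large relative to $C_2$. Then (C.1) and $v\le2r$ give $CvL\ell/\sigma\le\epsilon/16$. The sum in condition 3 is therefore at most
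$$\frac{\|y\|A_q}\sigma-\frac{\epsilon q}8\le\frac{\|y\|r\sqrt q}\sigma-\frac{\epsilon q}{16}\le\frac{4r^2\|y\|^2}{\epsilon\sigma^2}\le\frac{\|y\|^2}8.\qquad\square$$

**Proof of Theorem 4.4.** We follow the induction of §B.7. All queries have $v\le2r$, because $\nu\le2R$ and $\omega\le2$. By (4.5), every batch has size $m\ge cn/(T\kappa)\ge D$.

By Lemmas C.1 and C.2, outside an event of probability $Cmn^{-3}$, the estimate can be coupled to equal $m^{-1}(\sum_iz_i+\sqrt VZ)$. Here $V=\sum_j\sigma_j^2$ and $Z$ is standard Gaussian. Bernstein's inequality and (P5) then give, outside a further event of probability $e^{-4D}$,
$$\|\widehat\mu-\mu\|_{(s)}\le C\sqrt D\left(\frac v{\sqrt m}+\frac{r\sqrt{NL^3}}{m\epsilon}+\sqrt{\frac{hvL}{m\epsilon}}\right).$$
Since $h=5\kappa g\Delta$, the AM–GM inequality bounds the right side by
$$\frac{g\Delta}{400}+C\left(v\sqrt{\frac Dm}+\frac{r\sqrt{NDL^3}+\kappa vDL}{m\epsilon}\right).$$
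In the second summand, the terms containing $\nu$ or $R$ total at most $C(n/n_t)g\mathcal E'\le Cg\Delta/C_1$. By (4.5), the other terms total at most $Cg\Delta/\sqrt{C_1}$. So every estimate is accurate, and Lemma B.3 gives (4.2). The failure probabilities add as in §B.7. □

## D Appendix: Proof of the Lower Bounds

A protocol may have any finite number of rounds. Each provider computes its messages from its own records $X_j$, its own independent randomness and the preceding transcript. Public randomness is part of the transcript $Y$.

Our distributions have finite support. The density of $Y$ given the data therefore has the form $\prod_jf_j(y\mid X_j)$ with respect to a fixed measure. In particular, $X_1,\dots,X_N$ are independent given $Y$.

Put $s'=s-k$. The Varshamov–Gilbert bound for sparse vectors gives a set $\mathcal V$ of at least $\max\{4,e^{cD_1}\}$ unit vectors at mutual distance at least $1/2$. Each has $s'$ equal nonzero entries, all outside the first $k$ coordinates.

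We use Fano's inequality in the following form. Suppose all laws indexed by $\mathcal V$ are within Kullback–Leibler divergence $\frac14\log|\mathcal V|$ of one reference law. Then every test errs with probability at least $1/4$ on some index.

### D.1 Proof of Theorem 4.5(i)

*The family.* Let $p=\nu^2/(4R^2)$, and let $\Theta=(\Theta_{il})_{i>k\ge l}$. Define a distribution as follows.

- Each point $\frac12(Re_l\pm e_i)$, for $i>k\ge l$, has mass $\frac p2(1\pm\Theta_{il})$.
- Each of $e_1,\dots,e_k$ has mass $g+kp/4-(d-k)pR^2/4$.
- The origin has the remaining mass.

For $|\Theta_{il}|\le1/2$, the hypotheses make all these masses nonnegative. We have
$$\Sigma=\frac{kp}4I+\begin{pmatrix}gI&\Gamma^\top\\\Gamma&0\end{pmatrix},\qquad\Gamma=\frac{pR}4\Theta.$$
Call $\Theta$ *admissible* if it has at most $s'$ nonzero rows and $\|\Gamma\|\le g\Delta_*/32$. This implies $|\Theta_{il}|\le1/2$.

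Let $\Theta$ be admissible. A singular value decomposition of $\Gamma$ reduces $\Sigma$ to blocks of size at most two. It shows that the gap is at least $g$ and that $\lambda_1\le2g+1/d$. It also shows that the leading eigenspace is the range of $\binom IE$, where
$$\Gamma=gE(I-E^\top E)^{-1},\qquad\|E\|\le\|\Gamma\|/g.$$
Thus $Q^*$ has at most $s$ nonzero rows, and $\operatorname{dist}(Q^{(0)},Q^*)\le\Delta_*/32$. Moreover $\|z_{Q^{(0)}}\|\le R/4$ and $[z_{Q^{(0)}}]=\nu/8$. Since $\nu\le R$ and $\omega\le1$, Lemma B.1 shows that the distribution lies in $\mathcal P$.

In terms of the blocks of $\Pi=Q^*Q^{*\top}$, we have $E=\Pi_{21}\Pi_{11}^{-1}$ and $\Pi_{11}\succeq I/2$. Two admissible parameters therefore satisfy
$$\|\Gamma-\Gamma'\|\le Cg\operatorname{dist}(Q^*,Q^{*\prime}).$$
By passing from an estimated subspace to the nearest member of the family, it suffices to bound the error in $\Gamma/g$ from below.

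*The support term.* Let $\Theta$ have first column $tv$ with $v\in\mathcal V$, and let its other columns vanish. The divergence of the whole sample from the case $\Theta=0$ is at most $npt^2$. Take $t^2=cD_1/(np)$, reduced if necessary to keep $\Theta$ admissible. Fano's inequality gives the bound
$$c\min\{\Delta_*,\ (\nu/g)\sqrt{D_1/n}\}.$$

*The remaining terms.* Let $\Theta$ vary on $s'$ fixed rows, which gives $q=s'k$ parameters. The score $S(x)$ of one record equals $\pm e_ie_l^\top/(1\pm\Theta_{il})$ on the corresponding atoms, and it is zero elsewhere. These atoms have total mass $qp$.

Put $M_j=\mathbb E[\sum_{x\in X_j}S(x)\mid Y]$ and $F_j=\mathbb E\|M_j\|^2$. By conditional independence, the trace of the Fisher information of $Y$ is $\sum_jF_j$. Jensen's inequality gives $F_j\le2mqp$.

To use privacy, fix a record $x_a$ of provider $j$ and a value $x$. The law of $Y$ given $x_a=x$ and the marginal law of $Y$ satisfy the $(\epsilon,\delta)$ inequalities in both directions. The variable $\langle M_j,S(x)\rangle$ has marginal mean zero and absolute value at most $4m$. Treating its positive and negative parts separately gives
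$$\mathbb E[\langle M_j,S(x)\rangle\mid x_a=x]\le2\epsilon\,\mathbb E|\langle M_j,S(x)\rangle|+8m\delta\,1\{S(x)\ne0\}.$$
For a fixed matrix $M$, we have $\mathbb E_x|\langle M,S(x)\rangle|=p\sum_{i,l}|M_{il}|\le p\sqrt q\|M\|$. Averaging over $x$ and summing over the $m$ records yields
$$F_j\le2m\epsilon p\sqrt{qF_j}+8m^2\delta qp.$$
Since $\delta\le4\epsilon^2p$, we get $F_j\le Cqm^2\epsilon^2p^2$. Hence
$$\sum_jF_j\le CqK,\qquad K=\min\{np,\ Nm^2\epsilon^2p^2\}.$$

Take $t=K^{-1/2}$, reduced if necessary so that the cube $[-t,t]^q$ is admissible. Put the product cosine-squared prior on this cube. The van Trees inequality [22] gives
$$\mathbb E\|\widehat\Theta-\Theta\|^2\ge\frac{q^2}{CqK+\pi^2q/t^2}\ge cqt^2.$$
For an estimator with values in the cube, the loss is at most $4qt^2$. So the loss is at least $cqt^2$ with probability at least $c$. In terms of $\Gamma/g$, this is an error of
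$$c\min\Big\{\Delta_*,\ \frac{\sqrt{sk}}g\Big(\frac\nu{\sqrt n}+\frac{R\sqrt N}{n\epsilon}\Big)\Big\}.$$
Together with the support term, this proves (i). □

### D.2 Proof of Theorem 4.5(ii)

*The family.* Let $p=c'\eta$ for a small constant $c'\le1$, and let $r=\min\{R,\ \nu/\sqrt\eta,\ g\Delta_0/\eta\}$. For $v\in\mathcal V$, the law $P_v$ puts mass $2g$ on each of $e_1,\dots,e_k$, mass $p$ on $\frac12(re_1+v)$, and the rest at the origin. The reference law $P_0$ moves the atom of mass $p$ to the origin.

Since $p\le g$, the top $k$ eigenvalues under $P_v$ lie in $[2g,3g]$, and the others are at most $g$. The leading eigenspace is spanned by $e_1\cos\vartheta+v\sin\vartheta$ and $e_2,\dots,e_k$, where
$$\tan2\vartheta=\frac{pr/2}{2g+pr^2/4-p/4},\qquad\text{so that}\qquad\frac{cpr}g\le\vartheta\le\frac{pr}{7g}.$$
The subspaces are therefore at mutual distance at least $cpr/g$, and they lie within $\Delta_0$ of $Q^{(0)}$. Lemma B.1, applied with $\omega^2=3g$, gives
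$$\|\xi\|\le r/4+2\vartheta\le R,\qquad[\xi]\le\sqrt p\,r/4+2\sqrt{3g}\,\vartheta\le\sqrt p\,r\le\nu.$$
Hence $P_v\in\mathcal P$.

*The divergence.* Let $\mathbb P_v$ be the law of $Y$ under $P_v$, and let $f_j^v(y)$ be the average of $f_j(y\mid X_j)$ under $P_v^m$. By pure privacy, changing the law of one record between $P_0$ and $P_v$ changes this average by a factor of at most $1+p(e^\epsilon-1)$. Therefore
$$|\log(f_j^v/f_j^0)|\le\epsilon':=2m\epsilon p.$$

Let $\mathbb P_v^{(j)}$ be the law of $Y$ when provider $j$ samples from $P_0$ and the others sample from $P_v$. Then $d\mathbb P_v/d\mathbb P_v^{(j)}=f_j^v/f_j^0$. Two laws whose log-likelihood ratio is bounded by $\epsilon'$ in absolute value have divergence at most $\min\{\epsilon',2\epsilon'^2\}$. So
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\sum_j\mathrm{KL}(\mathbb P_v\|\mathbb P_v^{(j)})\le N\min\{\epsilon',2\epsilon'^2\}.$$

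If $D_1\le N$, then $\epsilon'\le4c'\sqrt{D_1/N}$. Otherwise $\epsilon'\le4c'D_1/N$. In both cases the divergence is at most $32c'D_1$. For small $c'$, Fano's inequality gives error at least $c\eta r/g$ with probability at least $1/4$. This is the stated bound. □

## References

1. J. Ge, Z. Wang, M. Wang, H. Liu. Minimax-optimal privacy-preserving sparse PCA in distributed systems. AISTATS, PMLR 84:1589–1598, 2018.
2. V. Vu, J. Lei. Minimax sparse principal subspace estimation in high dimensions. Annals of Statistics, 2013.
3. J. Li, T. T. Cai, D. Xia, A. R. Zhang. Federated PCA and estimation for spiked covariance matrices: optimal rates and efficient algorithm. arXiv:2411.15660.
4. D. Wang, J. Xu. Principal component analysis in the local differential privacy model. Theoretical Computer Science 809, 2020.
5. S. Kumar, S. Pandey, P. Sarkar, K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. COLT 2026; arXiv:2606.21951.
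6. S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC, 2022.
7. H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
8. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.
9. Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
10. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
11. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.
12. J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.
13. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
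14. G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. SIAM Review, 1973.
15. O. Shamir. A stochastic PCA and SVD algorithm with an exponential convergence rate. ICML, 2015.
16. T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.
17. R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. Preprint, 2014.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
21. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. Journal of the AMS, 2010.
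22. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
23. V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. NeurIPS, 2013.
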